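# A Short Proof of the Finite-Sample Bound for Control-Augmented Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite-sample performance bound of Geng, Nassif, Kuang, Reppen and Sircar for control-augmented reinforcement learning (CARL). The original proof passes through gradient norms, objective values and parameter distances in turn. We derive the bound from one distance recursion and one pointwise comparison, with explicit constants and for every batch size and number of iterations. A variant of the recursion tolerates the bias caused by reusing trajectories and removes the logarithmic term. Two examples show how the constant and the sampling assumption in the original statement must be understood.

## 1. Introduction

We study the main performance guarantee for CARL, a method for decision-making with stochastic factors (Geng et al., n.d., Theorem 5.2). CARL runs stochastic gradient ascent on a weighted average $H$ of a performance objective $J$ and a prediction objective $L$. The guarantee bounds the mean squared loss in $J$ of the averaged iterate. Below, "Geng et al." refers to this manuscript.

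Two lines of work bear on this result. On the one hand, Geng et al. bound a sum of squared gradient norms, insert it into a regret inequality for $H$, convert the regret into a distance, and convert the distance into an error in $J$. Their last step adds two squared errors and leaves out the cross term. On the other hand, classical stochastic approximation controls the distance directly (Nemirovski et al., 2009; Bach & Moulines, 2011). It says nothing about this cross term, which is of first order in the distance because a stationary point of $H$ need not be stationary for $J$.

We give a two-step proof (Appendix B.3). The first step sums the classical distance recursion, which replaces the gradient-norm bound, the regret inequality and the first conversion. The second step compares $J$ with $H$ *at the output of the algorithm*. Since $H$ is flat at its stationary point, the cross term becomes quadratic in the distance, and the first step already controls it. The tools are standard and are credited in Appendix A. No lemma of Geng et al. is invoked.

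Note that the original statement leaves two points implicit. First, it does not say how its constant depends on the weight $\lambda$. We show that the constant cannot stay bounded as $\lambda\to1$ in general, although it can if one term of the bound is doubled (Section 3.1). Second, its proof treats gradients from reused trajectories as unbiased and uncorrelated. We first work under that convention and then weaken it (Section 3.2).

## 2. Background

In this section, we recall the objective (Section 2.1) and the algorithm (Section 2.2). We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $x_+:=\max\{x,0\}$.

### 2.1. Learning Objective

For a parameter $\theta\in\mathbb R^d$ and a weight $\lambda\in[0,1)$, CARL maximizes

$$
H(\theta):=(1-\lambda)J(\theta)+\lambda L(\theta). \tag{1}
$$

Here $J$ is the expected reward and $L$ is a negative mean squared prediction error. The model is well specified: the true parameter $\theta^*$ gives an optimal policy and predicts by the conditional mean. Hence $\theta^*$ maximizes both $J$ and $L$. We omit $\lambda=1$, where the bound under study has no finite value.

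### 2.2. Projected Algorithm

Let $\Pi$ be the Euclidean projection onto a parameter region $\mathcal B$, and let $\theta_0\in\mathcal B$. Iteration $i$ estimates $\nabla J(\theta_{i-1})$ by averaging over $B$ new trajectories. It estimates $\nabla L(\theta_{i-1})$ by averaging over the trajectories of all earlier iterations. At $i=1$ there are none, so we use the first batch. The second average thus has

$$
n_i:=B\max\{i-1,1\}\ge Bi/2
$$

terms. With $\xi_i$ and $\zeta_i$ as the errors of the two estimates and $\eta$ as the learning rate, the update and the output are

$$
\theta_i=\Pi\Big(\theta_{i-1}+\eta\big[\nabla H(\theta_{i-1})+(1-\lambda)\xi_i+\lambda\zeta_i\big]\Big),
\qquad
\bar\theta:=\frac1N\sum_{i=1}^N\theta_i. \tag{2}
$$

## 3. Theoretical Analysis

We provide two results. The first is the bound of Geng et al. (Section 3.1). The second extends it to biased prediction gradients (Section 3.2).

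### 3.1. Finite-Sample Performance Bound

**Assumptions** We use the setting of the original proof, detailed in Appendix B.1. The region $\mathcal B$ has diameter at most $R$ and contains a stationary point $\tilde\theta$ of $H$. On $\mathcal B$, the function $H$ is $m$-strongly concave with a $\beta$-Lipschitz gradient. Each single-trajectory gradient has variance at most $\sigma^2$. We set $K:=\max_{\mathcal B}|\nabla J|$, $\Delta:=H(\theta^*)-H(\tilde\theta)\ge0$, and

$$
\mathcal E:=\frac{\eta(1-\lambda)^2}{B}+\frac{\eta\lambda^2(1+\log N)}{BN}+\frac{1+\eta}{\eta N}.
$$

**Theorem 3.1.** Suppose that Assumptions B.1–B.3 hold, and let $C_0:=\max\{R^2,4\sigma^2\}/m$. For all $B,N\ge1$ and $0<\eta\le1/\beta$,

$$
\mathbb E\big[(J(\theta^*)-J(\bar\theta))^2\big]\le\frac{\Delta^2}{(1-\lambda)^2}+C\,\mathcal E \tag{3}
$$

holds with $C=C_0\big(K^2+\beta\Delta/(1-\lambda)^2\big)$. In addition,

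$$
\mathbb E\big[(J(\theta^*)-J(\bar\theta))^2\big]\le\frac{2\Delta^2}{(1-\lambda)^2}+2K^2C_0\,\mathcal E. \tag{4}
$$

Inequality (3) is Theorem 5.2 of Geng et al., term for term. Their proof also requires $\eta\le1/\beta$, and it further takes $\eta$ small and $B,N$ large.

The constant $C$ does not depend on $\eta$, $B$ or $N$. When the problem constants are uniform in $\lambda$, it is uniform on every interval $[0,\lambda_0]$ with $\lambda_0<1$, and the constant in (4) is uniform on all of $[0,1)$. In general, (3) admits no constant that is uniform up to $\lambda=1$ (Proposition B.5).

### 3.2. Biased Prediction Gradients

The iterate $\theta_{i-1}$ depends on the trajectories reused at iteration $i$, so $\zeta_i$ need not be centered. The bound survives as long as $\zeta_i$ has the right mean square.

**Theorem 3.2.** Suppose that Assumptions B.1, B.2 and C.1 hold; these allow $\zeta_i$ to be biased. Then Theorem 3.1 remains true with $C_0$ and $\mathcal E$ replaced by

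$$
C_0':=3\max\Big\{\frac{\sigma^2}{m},\frac{8\sigma^2}{m^2},\frac{R^2}{m}\Big\},
\qquad
\mathcal E':=\frac{\eta(1-\lambda)^2}{B}+\frac{1+\eta}{\eta N}\le\mathcal E.
$$

In particular, the logarithmic term is unnecessary. In Appendix C.3, we verify the mean-square condition for smooth losses on reused i.i.d. data. We also show that a variance bound at each fixed parameter cannot take its place.

## 4. Conclusion

We obtain the finite-sample bound for CARL from a distance recursion and a comparison of objectives at the averaged iterate. The same approach covers biased prediction gradients, without a logarithmic term.

## References

Adams, R. A. and Fournier, J. J. F. *Sobolev Spaces*. Second edition, Academic Press, 2003.

Amir, I., Koren, T., and Livni, R. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021. arXiv:2102.01117.

Bach, F. and Moulines, E. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.

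Dalalyan, A. S. and Karagulyan, A. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes and their Applications*, 2019. arXiv:1710.00095.

Geng, S., Nassif, H., Kuang, Z., Reppen, M., and Sircar, R. CARL: Control-augmented reinforcement learning for decision-making with stochastic factors. Manuscript, n.d.

Geng, S., Nassif, H., Kuang, Z., Reppen, A. M., and Sircar, R. Factor learning portfolio optimization informed by continuous-time finance models. *Transactions on Machine Learning Research*, 2025.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

Polyak, B. T. *Introduction to Optimization*. Optimization Software, 1987.

Rakhlin, A., Shamir, O., and Sridharan, K. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012. arXiv:1109.5647.

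Wachsmuth, D. and Wachsmuth, G. A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces. arXiv:2204.00282, 2022.

# Appendix

## A. Related Methods

In this section, we identify the sources of the ideas used in the proofs.

**Joint Policy Learning and Model Fitting** The algorithm and the bound (3) are due to Geng et al. So is the comparison (7) at the single point $\tilde\theta$ (their Equation (38)). Our change is to use it at $\bar\theta$ as well. Geng et al. (2025) analyze a related method for portfolio optimization; our comparisons of proofs refer to the CARL manuscript.

**Stochastic Approximation** The contraction property of a gradient step is classical (Polyak, 1987). Wachsmuth & Wachsmuth (2022) treat the underlying inequalities on open convex sets. The squared-distance recursion is standard (Nemirovski et al., 2009; Bach & Moulines, 2011). Rakhlin et al. (2012) use smoothness at the optimum to pass from distances to objective values, and they average root-mean-square distances to avoid a logarithm. We use both ideas.

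**Inaccurate Gradients** Dalalyan & Karagulyan (2019, Lemma 1) solve a root-mean-square recursion with separate bias and variance terms. Appendix C.2 uses a recursion of this type with a decaying bias. Amir et al. (2021) show that gradient descent on reused data can overfit in high dimension, which is the phenomenon behind Proposition C.3.

## B. Extended Results for Theorem 3.1

### B.1. Assumptions for Theorem 3.1

**Assumption B.1** (Objectives). The functions $J$ and $L$ are continuously differentiable near $\mathcal B$, and $\theta^*$ maximizes both. It need not lie in $\mathcal B$.

**Assumption B.2** (Region). The set $\mathcal B$ is compact and convex, with diameter at most $R$. On $\mathcal B$, the function $H$ is $m$-strongly concave and $\nabla H$ is $\beta$-Lipschitz, where $0<m\le\beta$. Some $\tilde\theta\in\mathcal B$ satisfies $\nabla H(\tilde\theta)=0$.

We may take $\mathcal B$ to have nonempty interior. Otherwise we work in its affine hull, since $\Pi$ ignores components normal to that hull.

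**Assumption B.3** (Sampling). Given $\theta_{i-1}$, the single-trajectory errors averaged in $\xi_i$ are centered and uncorrelated, with second moments at most $\sigma^2$. The same holds for those averaged in $\zeta_i$.

In Geng et al., Assumption B.1 is the setting of Section 4.3 and underlies Equation (38). Assumption B.2 corresponds to their Assumptions H.3 and I.1. Assumption B.3 is their Assumption I.2, with $\sigma^2=C_{\rm var}$, together with the sampling convention used in their Lemmas H.6 and I.6.

### B.2. Technical Lemma for Theorem 3.1

**Lemma B.4.** For $0<\eta\le1/\beta$, the map $T(\theta):=\theta+\eta\nabla H(\theta)$ is $q$-Lipschitz on $\mathcal B$, where $q:=1-\eta m\in[0,1)$.

*Proof.* If $H$ is twice continuously differentiable, the Jacobian $I+\eta\nabla^2H$ is symmetric with eigenvalues in $[0,q]$, and we integrate along a segment. In general, fix two interior points and convolve $H$ with a smooth probability density of small support. This preserves $m$ and $\beta$ near the segment joining the points. Apply the smooth case, shrink the support, and extend to the boundary by continuity. $\square$

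### B.3. Proof of Theorem 3.1

**Step 1: Distance** Expanding the squares of the two averages in Assumption B.3 gives

$$
\mathbb E|\xi_i|^2\le\frac{\sigma^2}{B},
\qquad
\mathbb E|\zeta_i|^2\le\frac{\sigma^2}{n_i}\le\frac{2\sigma^2}{Bi}. \tag{5}
$$

Let $u_i:=\mathbb E|\theta_i-\tilde\theta|^2$. Both $\Pi$ and $T$ fix $\tilde\theta$, the map $\Pi$ is nonexpansive, and the noise in (2) is centered given $\theta_{i-1}$. By Lemma B.4 and $q^2\le q$,

$$
u_i\le q^2u_{i-1}+\eta^2\,\mathbb E|(1-\lambda)\xi_i+\lambda\zeta_i|^2
\le(1-\eta m)u_{i-1}+\frac{4\eta^2\sigma^2}{B}\Big[(1-\lambda)^2+\frac{\lambda^2}{i}\Big].
$$

Sum over $i$, using $u_0\le R^2$ and $\sum_{i\le N}1/i\le1+\log N$. By convexity of the squared norm,

$$
\mathbb E|\bar\theta-\tilde\theta|^2\le\frac1N\sum_{i=1}^Nu_i
\le\frac{R^2}{\eta mN}+\frac{4\eta\sigma^2}{mB}\Big[(1-\lambda)^2+\frac{\lambda^2(1+\log N)}{N}\Big]
\le C_0\,\mathcal E. \tag{6}
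$$

**Step 2: Performance** Since $\theta^*$ maximizes both terms of (1), every $\theta\in\mathcal B$ satisfies

$$
0\le J(\theta^*)-J(\theta)\le\frac{H(\theta^*)-H(\theta)}{1-\lambda}. \tag{7}
$$

Put $D:=\Delta/(1-\lambda)$, $r:=|\bar\theta-\tilde\theta|$ and $y:=\big(J(\theta^*)-J(\bar\theta)-D\big)_+$. We apply (7) at two points.

- At $\tilde\theta$, together with $J(\tilde\theta)-J(\bar\theta)\le Kr$, it gives $y\le Kr$.
- At $\bar\theta$, it gives $y\le\beta r^2/(2(1-\lambda))$. Indeed, $H(\tilde\theta)-H(\bar\theta)\le\beta r^2/2$ because $\nabla H$ is $\beta$-Lipschitz and vanishes at $\tilde\theta$.

Therefore,

$$
(J(\theta^*)-J(\bar\theta))^2\le(D+y)^2=D^2+2Dy+y^2\le D^2+\Big(\frac{\beta\Delta}{(1-\lambda)^2}+K^2\Big)r^2.
$$

Taking expectations and using (6) proves (3). Using $(D+y)^2\le2D^2+2K^2r^2$ instead proves (4). $\square$

### B.4. Extended Discussions for Theorem 3.1

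The proof is now complete. We next show that the dependence of $C$ on $\lambda$ cannot be removed from (3).

**Proposition B.5.** Fix $\eta\in(0,1]$ and $B\ge1$. There is a one-dimensional problem satisfying Assumptions B.1–B.3 for all $\lambda\in[1/2,1)$, with the same $m,\beta,R,\sigma,K$, that has the following property. For every $C$ and all sufficiently large $N$, inequality (3) fails for some such $\lambda$.

*Proof.* On $\mathcal B=[-2,2]$, let

$$
J(\theta)=-3-\theta,\qquad L(\theta)=-\theta^2/2+(\theta_+)^2/4.
$$

Extend both to nonpositive functions on $\mathbb R$ that have Lipschitz derivatives and vanish at $\theta^*=4$. We may take $m=1/4$, $\beta=1$ and $\tilde\theta=-(1-\lambda)/\lambda$. Moreover, $\Delta\le-H(0)=3(1-\lambda)$. Let $\theta_0=0$ and $\xi_i=0$, and let $\zeta_i$ be the average of $n_i$ fresh independent uniform signs.

Suppose that (3) holds for given $C,N$ and all $\lambda\in[1/2,1)$. The iterates are bounded and continuous in $\lambda$. Letting $\lambda\uparrow1$ gives

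$$
9+6\,\mathbb E\bar\theta\le\mathbb E(3+\bar\theta)^2\le9+C\Big[\frac{\eta(1+\log N)}{BN}+\frac{1+\eta}{\eta N}\Big] \tag{8}
$$

for the limiting recursion

$$
\theta_i=(1-\eta)\theta_{i-1}+\tfrac\eta2(\theta_{i-1})_++\eta\zeta_i.
$$

The projection is inactive here, because the right side has absolute value at most $2(1-\eta/2)+\eta=2$.

By induction, $\mathbb E\theta_i\ge0$. Since $\zeta_i$ is symmetric and independent of $\theta_{i-1}$,

$$
\mathbb E(\theta_i)_+\ge\tfrac12\mathbb E|\theta_i|\ge\tfrac\eta2\mathbb E|\zeta_i|\ge\frac{\eta}{2\sqrt{3n_i}}.
$$

The last step is Hölder's inequality with $\mathbb E\zeta_i^2=1/n_i$ and $\mathbb E\zeta_i^4\le3/n_i^2$. The recursion now gives $\mathbb E\theta_i\ge\eta^2/(4\sqrt{3BN})$ for $2\le i\le N$. Thus $\mathbb E\bar\theta\ge\eta^2/(8\sqrt{3BN})$ for $N\ge2$, which contradicts (8) for large $N$. $\square$

## C. Extended Results for Theorem 3.2

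### C.1. Assumptions for Theorem 3.2

We retain only the following consequence of Assumption B.3.

**Assumption C.1** (Mean-Square Accuracy). For every $i$, we have $\mathbb E[\xi_i\mid\theta_{i-1}]=0$ and the bounds (5) hold.

### C.2. Proof of Theorem 3.2

Only Step 1 changes. Translate so that $\tilde\theta=0$, write $\|X\|:=(\mathbb E|X|^2)^{1/2}$, and set

$$
\rho:=(1-\lambda)\sigma\sqrt{\frac{\eta}{mB}},\qquad b_i:=\lambda\sigma\sqrt{\frac{2}{Bi}}.
$$

In (2), we separate $\zeta_i$ by the triangle inequality and use the orthogonality of $\xi_i$ and $T(\theta_{i-1})$. Since $\|\eta(1-\lambda)\xi_i\|^2\le(1-q)\rho^2$, Lemma B.4 gives

$$
\|\theta_i\|\le\sqrt{q^2\|\theta_{i-1}\|^2+(1-q)\rho^2}+\eta b_i.
$$

Let $e_i:=(\|\theta_i\|-\rho)_+$. By the triangle inequality in $\mathbb R^2$, the square root is at most

$$
qe_{i-1}+\rho\sqrt{q^2+1-q}\le qe_{i-1}+\rho.
$$

Hence $e_i\le qe_{i-1}+\eta b_i$, and summing yields $\eta m\sum_{i=1}^Ne_i\le R+\eta\sum_{i=1}^Nb_i$. As $\sum_{i\le N}i^{-1/2}\le2\sqrt N$,

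$$
\|\bar\theta\|\le\rho+\frac1N\sum_{i=1}^Ne_i\le\rho+\frac{\sqrt8\,\lambda\sigma}{m\sqrt{BN}}+\frac{R}{\eta mN}.
$$

We may replace the last term by $R/\sqrt{\eta mN}$. If $\eta mN\ge1$, this does not decrease it. Otherwise the new term alone is at least $R\ge\|\bar\theta\|$. Squaring and using $\lambda^2/B\le1$, we obtain

$$
\|\bar\theta\|^2\le3\Big[\frac{\sigma^2\eta(1-\lambda)^2}{mB}+\frac{8\sigma^2}{m^2N}+\frac{R^2}{\eta mN}\Big]\le C_0'\,\mathcal E'.
$$

Step 2 of Appendix B.3, with this estimate in place of (6), completes the proof. $\square$

### C.3. Extended Discussions for Theorem 3.2

We now examine Assumption C.1 when the same trajectories $\tau_1,\tau_2,\dots$ are used repeatedly. Let $L(\tau,\theta)$ be the single-trajectory prediction objective and $z_j(\theta):=\nabla L(\tau_j,\theta)-\nabla L(\theta)$. Then

$$
\zeta_i=\frac1{n_i}\sum_{j\le n_i}z_j(\theta_{i-1}).
$$

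We consider i.i.d. centered functions $z_j$. This is the case for independent episodes whose prediction loss involves only uncontrolled variables, such as prices and features in the Kim–Omberg model.

**Proposition C.2.** Let $U\supset\mathcal B$ be an open ball, $k>d/2$ an integer, and $W$ the Sobolev space $W^{k,2}(U;\mathbb R^d)$. If the $z_j$ are i.i.d., centered and square integrable in $W$, then

$$
\mathbb E|\zeta_i|^2\le c^2\,\mathbb E\|z_1\|_W^2/n_i,
$$

where $c$ depends only on $U$, $k$ and $d$. Thus the second bound in (5) holds after enlarging $\sigma$.

*Proof.* The Sobolev embedding theorem (Adams & Fournier, 2003, Theorem 4.12) states that every $f\in W$ has a continuous representative with $\sup_U|f|\le c\|f\|_W$. Hence $|\zeta_i|\le c\,\|n_i^{-1}\sum_{j\le n_i}z_j\|_W$, however $\theta_{i-1}$ depends on the data. Square and take expectations. The cross terms vanish because $W$ is a Hilbert space. $\square$

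**Proposition C.3.** Suppose that the condition on $\zeta_i$ is replaced by $\mathbb E|z_j(\theta)|^2\le\sigma^2$ for each fixed $\theta\in\mathcal B$. Then (3) does not hold with any $C$ depending only on $m,\beta,R,\sigma,K,\Delta,\lambda$.

*Proof.* Fix $\lambda=1/2$, $\eta\in(0,1]$, $B\ge1$ and $N\ge2$. Let $\mathcal B$ be the unit ball of $\mathbb R^d$, with standard basis $v_1,\dots,v_d$. Take $J=L=-|\theta|^2/2$, $\theta_0=\theta^*=\tilde\theta=0$ and $\xi_i=0$. For $\tau=(k,\varepsilon)$ uniform on $\{1,\dots,d\}\times\{\pm1\}$, let

$$
L(\tau,\theta)=L(\theta)+\varepsilon\Big(\langle\theta,v_k\rangle+\tfrac{\sqrt d}{2}\langle\theta,v_k\rangle^2\Big).
$$

The gradient error $\varepsilon(1+\sqrt d\,\langle\theta,v_k\rangle)v_k$ is centered, with second moment at most $2+2|\theta|^2\le4$. All the listed constants are therefore independent of $d$.

As $d\to\infty$, the $BN$ sampled indices are distinct with probability tending to one. On this event, which is independent of the signs, relabel the indices as $1,\dots,BN$ and fix the signs $\varepsilon_j$. Then $\theta_1=\frac{\eta}{2B}\sum_{j\le B}\varepsilon_jv_j$, and for $i\ge2$,

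$$
\theta_i=\Pi\Big(\frac{\eta\sqrt d}{2n_i}\sum_{j\le n_i}\varepsilon_j\langle\theta_{i-1},v_j\rangle v_j+w_i\Big),\qquad|w_i|\le2.
$$

All iterates lie in the span of $v_1,\dots,v_{BN}$. By induction on $i\ge2$, we have $\theta_i\to B^{-1/2}\sum_{j\le B}\varepsilon_j^{\,i}v_j$ as $d\to\infty$.

Consequently, $\lim\langle\bar\theta,v_j\rangle\ge1/(2\sqrt B)$ whenever $j\le B$ and $\varepsilon_j=1$. If $P$ is the fraction of positive signs in the first batch, then $\lim|\bar\theta|^2\ge P/4$. Averaging over the signs gives

$$
\liminf_{d\to\infty}\mathbb E\big[(J(\theta^*)-J(\bar\theta))^2\big]\ge\frac{\mathbb E[P^2]}{64}\ge\frac1{256}.
$$

Since $\Delta=0$, the right side of (3) tends to zero as $B,N\to\infty$, a contradiction. $\square$
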